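\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\cX{{\mathcal X}}
\def\cP{{\mathcal P}}
\def\x{{\bf x}}
\def\tO{\widetilde O}
\newcommand{\step}[2]{\medskip\noindent\underline{#1) \textbf{\emph{#2:}}}\ }

\begin{document}

\title{The limits of lifting in the negative Hopfield model:\\ small loads and the square case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

The ground state energy $\xi(\alpha)$ of the Gaussian negative Hopfield model at load $\alpha$ was studied in \cite{St23} via fully lifted random duality theory (fl RDT). We ask how much can be gained beyond $\xi_2(\alpha)$, the lower bound given by the (partial) second level of lifting. Starting from the positive temperature formula of the recent preprint \cite{OAI}, we derive a certificate for upper bounds on $\xi(\alpha)$, $\alpha\le1$, and apply it in two regimes. As $\alpha\to0$, we prove $\xi-\xi_2=(\kappa+o(1))\alpha^{-2}c^4\phi(c)^3$. Here $c$ is the optimal second level lifting parameter, $\phi$ is the standard normal density, and $\kappa\in(0,4/\pi]$ is the value of a parameter-free variational problem. At small loads the second level is therefore not exact, but its error is doubly exponentially small in $1/\alpha$. In the square case, we prove $0.32016\le\xi(1)\le0.32023$. This determines the ground state energy to four decimals and excludes the value $0.3279$ reported in \cite{St23}.

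\vspace*{0.25in} \noindent {\bf Index Terms: Negative Hopfield model; Fully lifted random duality theory; Ground state energy}.

\section{Introduction}
\label{sec:intro}

The optimal value of a mean-field random optimization problem is often described by a hierarchy of approximations. Parisi's replica symmetry breaking scheme is the classical example, and Stojnic's fully lifted random duality theory (fl RDT) is a related hierarchy for bilinear problems. Only the first few levels can be evaluated in practice. When these levels are rigorous bounds, they all lie on the same side of the answer. To know how much the remaining levels can contribute, one needs a bound from the other side.

We provide such a bound for the negative variant of the Hopfield model \cite{Hop82,Nok98}. Let $G$ be an $m\times n$ matrix with independent standard normal entries, where $m=\lfloor\alpha n\rfloor$ and the load $\alpha\in(0,1]$ is fixed. On $\cX=\{-\frac1{\sqrt n},\frac1{\sqrt n}\}^n$ consider the Hamiltonian $\|G\x\|_2^2$. The free energy at inverse temperature $\beta$ is
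\begin{equation}
f(\beta)=\lim_{n\to\infty}\frac1n\mE\log\Big(2^{-n}\sum_{\x\in\cX}e^{-\beta\|G\x\|_2^2/2}\Big).
\end{equation}
The ground state energy, denoted by $-f_{sq}^-(\infty)$ in \cite{St23}, is
\begin{equation}\label{eq:xi}
\xi(\alpha)=\lim_{n\to\infty}\frac{\mE\min_{\x\in\cX}\|G\x\|_2}{\sqrt n},
\qquad\mbox{and}\qquad
\xi(\alpha)^2=-\lim_{\beta\to\infty}\frac{2f(\beta)}{\beta}.
\end{equation}
The second identity holds because the minimum has variance at most one.

Stojnic proved $\xi\ge\sqrt\alpha-\sqrt{2/\pi}$ in \cite{St13a} and improved this in \cite{St13b} to $\xi\ge\xi_2$, where
\begin{equation}\label{eq:xi2}
\xi_2(\alpha)=\sup_{c>0}\min_{\nu>0}\left(\frac\nu2+\frac{\alpha}{2c}\log\Big(1+\frac c\nu\Big)-\frac{\log(2\Phi(c))}{c}\right).
\end{equation}
Throughout, $\Phi$ and $\phi$ are the standard normal distribution function and density. In \cite{St23}, the bound (\ref{eq:xi2}) became the partial second level of fl RDT. For $\alpha=1$ the second, third and fourth levels gave $0.3202$, $0.3272$ and $0.3279$, and the last number was reported as the ground state energy. The sixth level gave $0.32807$ in \cite{St25}. The lifting parameters behind these higher values are not in their natural order. Stojnic later suggested \cite[Section 7.2]{St26} that they describe an algorithmic threshold, and that the second level is likely the true ground state energy.

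In a different line of work, the preprint \cite{OAI} shows that the above limits exist and expresses $f(\beta)$ as an infinite-dimensional inf--sup problem. We take this formula as our starting point, and our results depend on it. Evaluating the formula at a trial order parameter bounds $\xi$ from below. An upper bound requires control of all order parameters at once.

Our main tool, Theorem \ref{thm:cert}, reduces that task to a majorization between two functions of one variable. It has the following consequences.
\begin{itemize}
\item \emph{Small loads} (Theorem \ref{thm:small}). As $\alpha\to0$, any optimal $c$ in (\ref{eq:xi2}) satisfies $c^2\sim e\alpha4^{1/\alpha}$, and
\[
\xi(\alpha)-\xi_2(\alpha)=(\kappa+o(1))\frac{c^4\phi(c)^3}{\alpha^2},
\]
with $\kappa>0$ given by (\ref{eq:kappa}). On the logarithmic scale, this is the cube of what the second level gains over the first moment method.
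\item \emph{The square case} (Theorem \ref{thm:square}). We have $0.32016\le\xi(1)\le0.32023$. The lower bound is that of \cite{St13b}. The upper bound shows that no method can raise it by more than $7\cdot10^{-5}$.
\end{itemize}

Two ideas are borrowed. Bounding a Parisi functional from below by a martingale comes from the control representation of \cite{AC17} and the dual formulations in \cite{AMS21,Mou23}. The zero temperature instability of a finite-step Ising solution near overlap one goes back to Gardner \cite{Gar85}, and was proved for mixed $p$-spin models in \cite{ACZ20}. Theorem \ref{thm:small} computes the exact size of its effect in the present model.

\section{Connecting the ground state and lifted duals}
\label{sec:connect}

We begin with the notation needed to quote the formula. Let $\cP$ be the set of nondecreasing $p:(0,1)\to[0,1]$, and put $D_p(v)=\int_0^1(1-\max\{v,p(s)\})ds$. Given a nonnegative nondecreasing step function $h$ on $(0,1)$, take any $\Theta\ge\max h$, put $\zeta_h(t)=|\{s:h(s)\le t\}|$, and solve
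\[
\partial_tU+\tfrac12\big(U''+\zeta_hU'^2\big)=0,\qquad U(\Theta,x)=\log\cosh x .
\]
Primes on functions of two variables denote derivatives in $x$. Set
\[
\ell(h)=U(0,0)-\frac\Theta2,\qquad S(p)=\sup_h\Big(\ell(h)+\frac12\int_0^1ph\Big).
\]

\begin{theorem}[\cite{OAI,CIM26}]\label{thm:input}
(i) For $0<\alpha\le1$ and $\beta>0$,
\[
f(\beta)=\inf_{p\in\cP}\left(S(p)-\frac{\alpha\beta}2\int_0^1\frac{dv}{1+\beta D_p(v)}\right).
\]
(ii) For every $h$ as above there is $q\in\cP$ with $S(q)=\ell(h)+\frac12\int_0^1qh$.
\end{theorem}
\begin{proof}
Part (i) is the main theorem of \cite{OAI} in its Gaussian-pattern case. The $R$-transform of $-\beta G^TG/n$ is $-\alpha\beta/(1+\beta x)$. For $\alpha\le1$ the Stieltjes transform diverges at the top spectral edge, so the edge extension in \cite{OAI} plays no role. Part (ii) is the supporting inequality for the concave functional $\ell$. See \cite[Proposition 2.2]{CIM26} and \cite{OAI}, or \cite[Lemma 2.1(1)]{ABC26} at zero magnetization.
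\end{proof}

We now pass to zero temperature. Let $\Gamma$ be the set of bounded nondecreasing $\gamma:[0,1]\to[0,\infty)$. For $\gamma\in\Gamma$, let $\Psi=\Psi_\gamma$ solve
\begin{equation}\label{eq:pde}
\partial_\tau\Psi+\tfrac12\Psi''-\tfrac12\gamma(\tau)(1-\Psi'^2)=0,\qquad\Psi(1,x)=|x|,
\end{equation}
and define
\begin{equation}
A(\gamma)=\min_{\nu_0>0}\frac12\left(\nu_0+\int_0^1\frac{\alpha\,d\tau}{\nu_0+\int_0^\tau\gamma}\right),\qquad
B(\gamma)=\Psi_\gamma(0,0),\qquad F=A-B.
\end{equation}
For constant $\gamma\equiv c$, the value $F(c)$ is the inner minimum in (\ref{eq:xi2}). More generally, if $\gamma={\bf c}_k$ on $[{\bf q}_k,{\bf q}_{k-1})$, then $F(\gamma)$ is the random dual of \cite{St23} with ${\bf p}$ and $\gamma_{sq}$ eliminated by stationarity. Monotonicity of $\gamma$ means ${\bf c}_2\ge{\bf c}_3\ge\cdots$. The proofs do not use this correspondence.

Let $W$ be a Brownian motion and let $dX_\tau=\gamma\Psi'(\tau,X_\tau)d\tau+dW_\tau$, $X_0=0$. Put
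\[
M_\tau=\Psi'(\tau,X_\tau),\qquad w_\gamma(\tau)=1-\mE M_\tau^2,\qquad\lambda_\gamma(\tau)=\mE\Psi''(\tau,X_\tau).
\]
We use the following standard facts about (\ref{eq:pde}); see \cite{AC17,CHL18,AMS21}, whose solution differs from ours by $\frac12\int_\tau^1\gamma$. Below, $Z$ is standard normal.
\begin{itemize}
\item[(P1)] For $\tau<1$, the function $\Psi_\gamma(\tau,\cdot)$ is smooth, even, convex and $1$-Lipschitz. It is nonincreasing and $L^1$-Lipschitz in $\gamma$, and $|x|\le\Psi_\gamma(\tau,x)\le\mE|x+\sqrt{1-\tau}Z|$.
\item[(P2)] We have $dM=\Psi''dW$, $M_0=0$ and $M_1=\mathrm{sign}(X_1)$. The function $w$ decreases continuously and strictly from $1$ to $0$. It\^o's formula gives $w'=-\mE\Psi''^2$, $\lambda'=\gamma w'$ and $B(\gamma)=\int_0^1(\lambda-\frac12\gamma w)$.
\item[(P3)] For $\tilde\gamma\in\Gamma$, the right derivative of $B(\gamma+t(\tilde\gamma-\gamma))$ at $t=0$ is $-\frac12\int_0^1(\tilde\gamma-\gamma)w_\gamma$.
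\end{itemize}

The next corollary is a dual form of one half of Theorem \ref{thm:input}. It says that every correctly ordered level of lifting is a lower bound.

\begin{corollary}\label{cor:lower}
For $0<\alpha\le1$ and $\gamma\in\Gamma$, we have $\xi(\alpha)\ge F(\gamma)$.
\end{corollary}
\begin{proof}
We may assume that $\gamma$ is a step function and that $F(\gamma)>0$. Put $R=F(\gamma)^2$ and $\gamma_R(\tau)=R^{-1/2}\gamma(\tau/R)$ on $[0,R]$. Take $\beta>\max\gamma_R$, and let $h(z)=|\{\tau:\gamma_R(\tau)<z\}|$ for $0<z<\beta$. Apply Theorem \ref{thm:input}(ii) to the path $s\mapsto\beta^2h(\beta s)$, and view the resulting $q$ as a function of $z=\beta s$. By Brownian scaling and $\log\cosh x\le|x|$, this path has $\ell/\beta\le\sqrt RB(\gamma)-\frac12\int_0^\beta h$. Hence
\begin{equation}\label{eq:low1}
-\frac{2f(\beta)}\beta\ge-2\sqrt RB(\gamma)+\int_0^\beta(1-q)h\,dz+\int_0^1\frac{\alpha\,dv}{P(v)},
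\qquad P(v)=1+\int_0^\beta(1-\max\{v,q\})dz .
\end{equation}
Let $\nu_0=\alpha/P(0)$ and $K(\tau)=\nu_0+\int_0^\beta(\tau-h)_+dz=\nu_0+\int_0^\tau\gamma_R$. We claim that
\begin{equation}\label{eq:low2}
\int_0^\beta(1-q)h\,dz+\int_0^1\frac{\alpha\,dv}{P(v)}\ \ge\ \nu_0+\int_0^R\frac{\alpha\,d\tau}{K(\tau)}-R .
\end{equation}
Both sides are $L^1$-continuous in $(q,h)$. So we may take $q$ and $h$ Lipschitz, nondecreasing and zero near $z=0$, with $q(\beta)=1$ and $h(\beta)=R$. Write $P=P(q(z))$ and $K=K(h(z))$. Then $dP=-z\,dq$ and $dK=z\,dh$, and integration by parts gives
\[
\int(1-q)h\,dz=-\int h\,dP-\int(1-q)\,dK=\nu_0-R+\int P\,dh-\int K\,dq .
\]
The function $\omega=PK-\alpha-\alpha\log(PK/\alpha)$ is nonnegative and vanishes near $z=0$. The difference between the two sides of (\ref{eq:low2}) is therefore
\[
\int(PK-\alpha)\Big(\frac{dh}K-\frac{dq}P\Big)=\int\frac{d\omega}z=\frac{\omega(\beta)}\beta+\int_0^\beta\frac\omega{z^2}dz\ge0 .
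\]
The right side of (\ref{eq:low2}) is at least $2\sqrt RA(\gamma)-R$. Now (\ref{eq:low1}) gives $-2f(\beta)/\beta\ge F(\gamma)^2$.
\end{proof}

For the opposite direction, fix $\nu,c>0$ and define
\begin{equation}\label{eq:wbar}
J=1+\frac c\nu,\qquad T=\frac\alpha{\nu(\nu+c)},\qquad\bar w(\tau)=\frac{T-\tau}{T+(J-1)\tau}\quad(0\le\tau\le T).
\end{equation}
The function $\bar w$ decreases from $1$ to $0$, and direct computation gives
\begin{equation}\label{eq:wbarid}
\nu+c\bar w=\frac\alpha{\nu T+c\tau},\qquad-\bar w'=\frac{(\nu+c\bar w)^2}\alpha,\qquad
\int_0^T\bar w=\frac\alpha{c^2}\Big(\log J-1+\frac1J\Big).
\end{equation}

\begin{theorem}[Certificate]\label{thm:cert}
Let $0<\alpha\le1$ and $\gamma\in\Gamma$, and let $\nu,c>0$ be such that $T\ge1$. Extend $w=w_\gamma$ and $\lambda=\lambda_\gamma$ by zero to $(1,T]$. Suppose that
\begin{equation}\label{eq:major}
\Delta(\tau)\triangleq\int_\tau^T(\bar w-w)\ge0\quad\mbox{for all }\tau\in[0,T],\qquad\Delta(0)=0 .
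\end{equation}
Then
\[
\xi(\alpha)^2\le\int_0^T(\nu+cw-\lambda)^2d\tau .
\]
\end{theorem}
\begin{proof}
Fix $\beta>0$ and $p\in\cP$. The function $L(z)=\beta D_p(1-z)$ is nonnegative and concave on $[0,1]$, with $L(0)=0$. Since $a^2/b$ is jointly convex and nonincreasing in $b>0$, the function
\[
H(z)=\frac{(\nu+cz)^2}{1+L(z)}
\]
is convex, whatever $p$ is. Condition (\ref{eq:major}) says that $w$ majorizes $\bar w$. By (\ref{eq:wbarid}) and the Hardy--Littlewood--P\'olya inequality,
\begin{equation}\label{eq:energy}
\int_0^1\frac{\alpha\,dz}{1+L(z)}=\int_0^TH(\bar w)d\tau\le\int_0^TH(w)d\tau .
\end{equation}

Next we bound $S(p)$. Let $k=(\nu+cw)/(1+L(w))$, a positive continuous function on $[0,1]$. We claim that
\begin{equation}\label{eq:entropy}
S(p)\ge\beta\int_0^1\Big(k\lambda-\frac12k^2L(w)\Big)d\tau-\log2 .
\end{equation}
Put $v=1-w$, $\theta(\tau)=\beta^2\int_0^\tau k^2$ and $\Theta=\theta(1)$. Then $\widetilde W_{\theta(\tau)}=\beta\int_0^\tau k\,dW$ defines a Brownian motion on $[0,\Theta]$. Take a step function $\hat p\in\cP$ and let $h=\theta\circ v^{-1}\circ\hat p$. It\^o's formula shows that every bounded adapted control $u$ satisfies
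\[
U(0,0)\ge\mE\left[\log\cosh\Big(\widetilde W_\Theta+\int_0^\Theta\zeta_hu\,dt\Big)-\frac12\int_0^\Theta\zeta_hu^2dt\right].
\]
Choose $u_{\theta(\tau)}=M_\tau$ and use $\log\cosh x\ge M_1x-\log2$. With $\zeta(\tau)=\zeta_h(\theta(\tau))=|\{\hat p\le v(\tau)\}|$, we obtain
\[
\ell(h)\ge\beta\int_0^1k\lambda+\frac12\int_0^1\zeta v\,d\theta-\frac\Theta2-\log2 .
\]
Integration by parts gives $\int_0^1\hat ph=\Theta-\int_0^1\zeta\,d(v\theta)$ and $\int_0^1\zeta\theta\,dv=\int_0^1D_{\hat p}(v)d\theta$. Thus
\[
S(p)\ge\beta\int_0^1k\lambda-\frac12\int_0^1D_{\hat p}(v)d\theta-\log2-\frac\Theta2\|p-\hat p\|_\infty .
\]
Letting $\hat p\to p$ uniformly proves (\ref{eq:entropy}).

On $[0,1]$ we have $H(w)=2k(\nu+cw)-k^2(1+L(w))$, so
\[
H(w)-2k\lambda+k^2L(w)=2k(\nu+cw-\lambda)-k^2\le(\nu+cw-\lambda)^2 .
\]
On $(1,T]$ we have $H(w)=\nu^2$. Combining this with (\ref{eq:energy}) and (\ref{eq:entropy}) gives
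\[
\int_0^1\frac{\alpha\,dz}{1+L(z)}-\frac{2S(p)}\beta\le\int_0^T(\nu+cw-\lambda)^2d\tau+\frac{2\log2}\beta .
\]
The right side does not depend on $p$. Theorem \ref{thm:input}(i) and (\ref{eq:xi}) finish the proof.
\end{proof}

\section{Practical evaluations}
\label{sec:prac}

Both applications start from a constant $\gamma\equiv c$, so we collect its formulas first. Write $s=1-\tau$ and $\rho(c)=\phi(c)/\Phi(c)$, and let $\phi_s$ be the $N(0,s)$ density. The Cole--Hopf transformation gives
\begin{equation}\label{eq:CH}
e^{c\Psi_c(\tau,x)}=e^{-c^2s/2}\,\mE e^{c|x+\sqrt sZ|}\le2\cosh(cx),\qquad
\Psi_c''=c(1-\Psi_c'^2)+2\phi_s(x)e^{-c^2s/2-c\Psi_c}.
\end{equation}
Evaluating at $(0,0)$ and using (P2), we find
\begin{equation}\label{eq:const}
\lambda_c-cw_c\equiv\rho(c),\qquad B(c)=\frac{\log(2\Phi(c))}c=\rho(c)+\frac c2\int_0^1w_c .
\end{equation}
By (\ref{eq:wbarid}), the condition $\int_0^T\bar w=\int_0^1w_c$ therefore reads
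\begin{equation}\label{eq:mass}
\alpha\Big(\log J-1+\frac1J\Big)=2\log(2\Phi(c))-2c\rho(c).
\end{equation}
Finally, suppose that $\nu$ is chosen so that $T=1$. The tangent inequality $1/K\ge2/K_0-K/K_0^2$ with $K_0=\nu+c\tau$, together with (\ref{eq:wbarid}), gives
\begin{equation}\label{eq:tangent}
A(\gamma)\ge\nu+c\int_0^1\bar w-\frac12\int_0^1\gamma\bar w,\qquad\mbox{with equality for }\gamma\equiv c .
\end{equation}

\subsection{Small loads ($\alpha\to0$)}
\label{sec:small}

\subsubsection{The second level}

For small $\alpha$, the function $c\mapsto F(c)$ is negative near $0$, is positive for large $c$, and tends to $0$ at infinity. It thus has a maximizer. Throughout Section \ref{sec:small}, $c$ is any maximizer, $\rho=\rho(c)$, and $\nu,J,\bar w$ are as in (\ref{eq:wbar}) with $T=1$. By (P3) and (\ref{eq:tangent}), stationarity means $\int\bar w=\int w_c$. Hence (\ref{eq:mass}) holds and $\xi_2=\nu-\rho$.

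Since $B(c)<A(c)\le\sqrt\alpha$, we have $c\to\infty$ and $J=(\nu+c)^2/\alpha\sim c^2/\alpha$. Equation (\ref{eq:mass}) gives first $1/\alpha=O(\log c)$ and then $\log J=1+(2\log2)/\alpha+o(1)$. Consequently,
\begin{equation}\label{eq:asym}
J\sim\frac{c^2}\alpha\sim e\,4^{1/\alpha},\qquad\xi_2\sim\nu\sim\frac\alpha c .
\end{equation}
We write $\tO(x)$ for a quantity of absolute value at most $c^Cx$ for all small $\alpha$, where $C$ is an absolute constant. In particular, $J$ and $1/\xi_2$ are $\tO(1)$, and $\tO(\rho^{13/4})=o(\rho^3)$.

\subsubsection{The boundary layer}

The gain over the second level will come from a thin layer near $\tau=1$. Let $\mathcal N$ be the set of bounded, nonincreasing, compactly supported $\eta:[0,\infty)\to[0,\infty)$. Let $V=V_\eta$ solve (\ref{eq:pde}) in reversed time,
\[
\partial_sV=\tfrac12V''-\tfrac12\eta(s)(1-V'^2),\qquad V(0,x)=|x| .
\]
Put $\Omega_\eta(s)=\frac12\int_{\mathbb R}(1-V'(s,x)^2)dx$ and $I(\eta)=\frac12\int_0^\infty\eta\,\Omega_\eta$, and define
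\begin{equation}\label{eq:kappa}
\kappa=\sup_{\eta\in\mathcal N}\ \frac12\int_0^\infty\eta(s)\big(\Omega_\eta(s)-s\big)ds .
\end{equation}
By (P1),
\begin{equation}\label{eq:tail}
0\le V(s,x)-|x|\le\sqrt s\,e^{-x^2/(2s)},\qquad
\Omega_\eta(s)\le\int(1-|V'|)dx=2V(s,0)\le\sqrt{8s/\pi}.
\end{equation}
Integrating the equation over $x$ and using $\int V''dx=2$ gives
\begin{equation}\label{eq:area}
0\le\int(V_\eta(s,x)-|x|)dx=s-\int_0^s\eta\,\Omega_\eta .
\end{equation}

By (\ref{eq:tail}), the integrand in (\ref{eq:kappa}) is nonpositive for $s\ge8/\pi$, so (\ref{eq:area}) gives $\kappa\le4/\pi$. For $\eta=t{\bf 1}_{[0,1]}$ and $t\to0$, the function $\Omega_\eta(s)$ tends to $\Omega_0(s)=2\sqrt{s/\pi}$. Since $\int_0^1(\Omega_0-s)ds=\frac4{3\sqrt\pi}-\frac12>0$, we have $\kappa>0$.

Replacing $\eta(s)$ by $\delta^{-1}\eta(s/\delta^2)$ multiplies $I(\eta)$ by $\delta^2$ and $\int s\eta$ by $\delta^3$. Taking $\delta=b_1/b_2$ shows that, for $b_1,b_2>0$,
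\begin{equation}\label{eq:scale}
\sup_{\eta\in\mathcal N}\Big(b_1I(\eta)-\frac{b_2}2\int_0^\infty s\eta\Big)=\kappa\,\frac{b_1^3}{b_2^2}.
\end{equation}

From now on, $s_1=\rho^{3/2}$ and $\tau_1=1-s_1$.

\begin{lemma}\label{lem:layer}
Let $|a-c|\le1/c$, let $\eta\in\mathcal N$ vanish on $(s_1,\infty)$, and put $\gamma(\tau)=a+\eta(1-\tau)$. Then $0\le I(\eta)\le s_1/2$ and, uniformly in $a$ and $\eta$,
\[
B(a)-B(\gamma)=\rho(a)I(\eta)+\tO(\rho^{13/4}).
\]
\end{lemma}
\begin{proof}
The first assertion follows from (\ref{eq:area}). Note that $\rho(a)=O(\rho)$. Let $g(x)=(V_a-V_{a+\eta})(s_1,x)$. By (P1) and (\ref{eq:tail}), $0\le g(x)\le\sqrt{s_1}e^{-x^2/(2s_1)}$. The Cole--Hopf transformation on $[0,\tau_1]$ gives
\[
1-e^{-a(B(a)-B(\gamma))}=\frac{e^{-a^2\tau_1/2}}{2\Phi(a)}\int\phi_{\tau_1}(x)e^{aV_a(s_1,x)}\big(1-e^{-ag(x)}\big)dx
=\frac{a\rho(a)}2\Big(\int g+\tO(s_1^{3/2})\Big).
\]
For the last equality, expand the exponentials, using $0\le V_a(s_1,x)\le|x|+\sqrt{s_1}$ and the Gaussian bound on $g$. The right side is $\tO(\rho s_1)$, so $B(a)-B(\gamma)=\frac12\rho(a)\int g+\tO(\rho s_1^{3/2})$.

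It remains to remove $a$ from $g$. The difference $Y=V_\eta-V_{a+\eta}\ge0$ solves
\[
\partial_sY=\tfrac12Y''+\tfrac12\eta\,(V_\eta'+V_{a+\eta}')Y'+\tfrac a2(1-V_{a+\eta}'^2).
\]
The middle term has a nonpositive integral over $x$, by integration by parts and convexity. Hence $\int Y(s_1,x)dx\le a\int_0^{s_1}\Omega_{a+\eta}\le2as_1^{3/2}$. The same holds with $\eta=0$. By (\ref{eq:area}),
\[
\int g=\int(V_0-V_\eta)(s_1,x)dx+\tO(s_1^{3/2})=2I(\eta)+\tO(s_1^{3/2}).
\]
Since $\rho s_1^{3/2}=\rho^{13/4}$, the lemma follows.
\end{proof}

\subsubsection{Matching bounds}

\step{1}{Lower bound} Fix $\hat\eta\in\mathcal N$ and put $\eta(s)=\delta^{-1}\hat\eta(s/\delta^2)$ with $\delta=J\rho$. For small $\alpha$ this function vanishes beyond $s_1$. We have $\bar w(1-s)\le s/(J(1-s))$. For $\gamma(\tau)=c+\eta(1-\tau)$, inequality (\ref{eq:tangent}) and Lemma \ref{lem:layer} therefore give
\[
F(\gamma)\ge\xi_2+\rho I(\eta)-\frac{1+o(1)}{2J}\int s\eta-o(\rho^3)
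=\xi_2+J^2\rho^3\Big(I(\hat\eta)-\frac12\int s\hat\eta-o(1)\Big).
\]
As $\hat\eta$ is arbitrary, Corollary \ref{cor:lower} yields
\begin{equation}\label{eq:lowersmall}
\xi\ge\sup_\Gamma F\ge\xi_2+(\kappa-o(1))J^2\rho^3 .
\end{equation}

\step{2}{Choice of the certificate} Keep the same $c$, but now take $T=1+\rho^4$. Denote the corresponding quantities in (\ref{eq:wbar}) by $\tilde\nu,\tilde J,\tilde w$. Then $\tilde\nu=\nu(1+O(\rho^4))$ and $\int_0^T\tilde w=\int_0^1\bar w+O(\rho^4)$. For $\tau=1-s\in[0,1]$ we also have
\begin{equation}\label{eq:wtilde}
\frac s{c^3}\le\frac s{T\tilde J}\le\tilde w(\tau)\le\frac1{1+c^2\tau/\alpha}.
\end{equation}

Let $s_0=\int_1^T\tilde w\in(0,\rho^4)$. Consider the functions $\gamma=a+\eta(1-\cdot)$ of Lemma \ref{lem:layer} for which $\eta$ is constant on $[0,s_0]$. Extend them to $(1,T]$ by $\gamma(1)$, and set
\[
Q(\gamma)=B(\gamma)+\frac12\int_0^T\gamma\tilde w .
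\]
Since $Q(\gamma)\ge\eta(0)s_0/2$, Helly's theorem and (P1) show that $Q$ attains its minimum on this class. From now on $\gamma$, with components $(a,\eta)$, is a minimizer, and $w=w_\gamma$, $\lambda=\lambda_\gamma$.

Compare $(a,\eta)$ with $(c,\eta)$. Lemma \ref{lem:layer} gives
\[
Q(a)-Q(c)\le|\rho(a)-\rho|s_1+\tO(\rho^{13/4})=\tO\big(|a-c|\rho^{5/2}+\rho^{13/4}\big).
\]
On constants, $Q'(c)=O(\rho^4)$ by stationarity. By (\ref{eq:const}), $Q''=B''\ge c^{-3}$ on $[c-\frac1c,c+\frac1c]$. It follows that
\begin{equation}\label{eq:ac}
(a-c)^2=\tO(\rho^{13/4}).
\end{equation}
In particular, $a$ is interior to its range and $\rho(a)\sim\rho$. Also $Q(a)\ge Q(c)-O(\rho^4)$. Lemma \ref{lem:layer}, (\ref{eq:wtilde}) and (\ref{eq:scale}) now give
\begin{equation}\label{eq:gain}
0\le Q(c)-Q(\gamma)\le\rho(a)I(\eta)-\frac1{2T\tilde J}\int s\eta+o(\rho^3)\le(\kappa+o(1))J^2\rho^3 .
\end{equation}

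\step{3}{Majorization inside the layer} Let $\Delta(\tau)=\int_\tau^T(\tilde w-w)$. We may vary $a$ in both directions, multiply $\eta$ by $1\pm t$, or add $t{\bf 1}_{[\tau,T]}$ to $\gamma$ with $t>0$ and $\tau\in[\tau_1,1-s_0]$. By (P3), minimality gives
\begin{equation}\label{eq:foc}
\Delta(0)=0,\qquad\int_0^T\gamma(\tilde w-w)=0,\qquad\Delta\ge0\mbox{ on }[\tau_1,1-s_0].
\end{equation}
For $\tau\in[1-s_0,1]$ we have $\int_\tau^1w\le s_0=\int_1^T\tilde w$. So $\Delta\ge0$ on all of $[\tau_1,T]$.

\step{4}{Majorization outside the layer} Put $u=\Psi_\gamma-|x|$, which is convex and nonincreasing in $x>0$. By (P1), (\ref{eq:CH}) and (\ref{eq:tail}),
\[
1\le e^{au}\le2,\qquad u(\tau,x)\le\min\big\{\sqrt s\,e^{-x^2/(2s)},\ a^{-1}e^{-2a|x|}\big\}.
\]
Within $[0,\tau_1]$, the transition density of $X$ from $(\tau,x)$ to $(\tau+t,y)$ is
\begin{equation}\label{eq:trans}
\phi_t(y-x)\,e^{a\Psi(\tau+t,y)-a\Psi(\tau,x)-a^2t/2}\le2\phi_t(|y-x|-at).
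\end{equation}
Use $1-\Psi'^2\le2|u'|$ and split the expectation defining $w$ at $|x|=b$. For $\tau\le\tau_1$ and $0\le b\le a\tau$, this gives
\begin{equation}\label{eq:wupper}
w(\tau)\le\frac4{\sqrt\tau}\Big(e^{-(a\tau-b)^2/(2\tau)}u(\tau,0)+u(\tau,b)\Big).
\end{equation}

If $s_1\le s\le c^{-5}$, take $b=1/c$ to get $w=O(\rho\sqrt s)=O(\rho^{1/4}s)$. If $\tau_*\le\tau\le1-c^{-5}$, where $\tau_*=72a^{-2}\log c$, take $b=a\tau/2$ to get $w\le8e^{-a^2\tau/8}\le8c^{-9}$. In both cases $w\le\tilde w$ by (\ref{eq:wtilde}). Hence $\Delta\ge\Delta(\tau_1)\ge0$ on $[\tau_*,\tau_1]$.

For $\tau\le\tau_*$ we use $\Delta(\tau)=\int_0^\tau(w-\tilde w)$. Differentiating the Cole--Hopf formula twice gives
\[
(\Psi''+a\Psi'^2)(\tau,x)=\mE\big[(\Psi''+a\Psi'^2)(\tau_1,X_{\tau_1})\,\big|\,X_\tau=x\big]\le a+O(1),
\]
by (\ref{eq:trans}) and $\int\Psi''dx=2$. So $\Psi''\le2c$, and (P2) gives $w\ge1-4c^2\tau$. If $\alpha\le1/8$, then (\ref{eq:wtilde}) shows that $w\ge\tilde w$ for $c^2\tau\le1/8$. For $1/(8c^2)\le\tau\le\tau_*$,
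\[
\int_0^\tau w\ge\frac1{16c^2},\qquad\int_0^\tau\tilde w\le\frac\alpha{c^2}\log\Big(1+\frac{c^2\tau_*}\alpha\Big)=o(c^{-2}),
\]
because $\log c=O(1/\alpha)$. Thus (\ref{eq:major}) holds for all small $\alpha$.

\step{5}{Value of the certificate} Let $E=\tilde\nu+cw-\lambda$ on $[0,1]$ and $\bar E=\int_0^1E$. Theorem \ref{thm:cert} gives
\begin{equation}\label{eq:meanvar}
\xi^2\le\bar E^2+\int_0^1(E-\bar E)^2+\rho^4 .
\end{equation}
By (P2), (\ref{eq:foc}) and the equality case of (\ref{eq:tangent}),
\[
\bar E=\tilde\nu+c\int_0^T\tilde w-Q(\gamma)=\xi_2+Q(c)-Q(\gamma)+\tO(\rho^4).
\]

For the variance, write $E=\tilde\nu+(c-a)w-(\lambda-aw)$. By (P2), $\lambda-aw$ is constant on $[0,\tau_1]$. On $[\tau_1,1]$ its absolute value is at most $\lambda(\tau_1)+aw(\tau_1)$. Step 4 gave $w(\tau_1)=O(\rho\sqrt{s_1})$. By (\ref{eq:trans}), the density of $X_{\tau_1}$ is at most $1$, and it is $O(\rho)$ on $|x|\le1/c$. Using the convexity of $u$, we get
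\[
\lambda(\tau_1)\le O(\rho)+2|u'(\tau_1,1/c)|\le O(\rho)+4c\,u(\tau_1,1/(2c))=O(\rho).
\]
By (\ref{eq:ac}), the integral in (\ref{eq:meanvar}) is therefore $O((a-c)^2+\rho^2s_1)=\tO(\rho^{13/4})$. Since $1/\xi_2=\tO(1)$, inequalities (\ref{eq:gain}) and (\ref{eq:meanvar}) give
\begin{equation}\label{eq:uppersmall}
\xi\le\xi_2+(\kappa+o(1))J^2\rho^3 .
\end{equation}

To state the outcome, let $\xi_{fm}=\sup_{c>0}(A(c)-c^{-1}\log2)$ be the first moment lower bound on $\xi$.

\begin{theorem}\label{thm:small}
Let $c=c(\alpha)$ be any maximizer in (\ref{eq:xi2}), and let $\kappa\in(0,4/\pi]$ be given by (\ref{eq:kappa}). As $\alpha\to0$, we have $c^2\sim e\alpha4^{1/\alpha}$ and
\[
\xi(\alpha)-\xi_2(\alpha)=(\kappa+o(1))\frac{c^4\phi(c)^3}{\alpha^2}.
\]
The total gain $\sup_\Gamma F-\xi_2$ of all ordered levels of lifting has the same asymptotics. In particular,
\[
\xi-\xi_2=(\xi_2-\xi_{fm})^{3+o(1)}=\exp\Big(-\big(\tfrac{3e}2+o(1)\big)\alpha4^{1/\alpha}\Big).
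\]
\end{theorem}
\begin{proof}
Everything except the comparison with $\xi_{fm}$ follows from (\ref{eq:asym}), (\ref{eq:lowersmall}) and (\ref{eq:uppersmall}). A maximizer $c_1$ in the definition of $\xi_{fm}$ satisfies (\ref{eq:mass}) with right side $2\log2$, so $c_1\sim c$. Evaluating each supremum at the maximizer of the other gives
\[
-\frac{\log\Phi(c_1)}{c_1}\le\xi_2-\xi_{fm}\le-\frac{\log\Phi(c)}c .
\]
Both sides are $\exp(-(\frac12+o(1))c^2)$.
\end{proof}

\subsection{The square case ($\alpha=1$)}
\label{sec:square}

\subsubsection{Choice of parameters}

Here a constant $\gamma$ is enough. Take $\gamma\equiv c=2.67$. To the digits shown,
\[
\Phi(c)=0.9962074,\qquad\rho=\rho(c)=0.0113381,\qquad2\log(2\Phi(c))-2c\rho=1.318150 .
\]
Let $J>1$ solve (\ref{eq:mass}) and put $\nu=c/(J-1)$, so that $\Delta(0)=0$ exactly. The left side of (\ref{eq:mass}) is $1.318145$ at $9.0998$ and $1.318165$ at $9.1$. Since $T=(J-1)^2/(c^2J)$, we get
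\[
9.0998<J<9.1,\qquad\nu>0.329629,\qquad1.0113<T<1.0114 .
\]
By (\ref{eq:const}), the bound offered by Theorem \ref{thm:cert} is
\begin{equation}\label{eq:value}
(T-1)\nu^2+(\nu-\rho)^2=\frac1J-2\nu\rho+\rho^2<0.102547<0.32023^2 .
\end{equation}

\subsubsection{Helpful bounds}

To check (\ref{eq:major}) we need explicit bounds on $w=w_c$. The law of $X$ is Wiener measure tilted by $e^{c|X_1|}$. Equivalently, $X_\tau=c\sigma\tau+W_\tau$, with an independent uniform sign $\sigma$, conditioned on the event $\{\sigma X_1>0\}$ of probability $\Phi(c)$. Under the conditioned law, $w(\tau)$ is the least mean square error in estimating $\sigma$ from $X_\tau$. Without the conditioning, this error is
\[
w_0=e^{-r/2}\,\mE\,\mathrm{sech}(\sqrt rZ),\qquad r=c^2\tau .
\]
Using the optimal estimator of each problem in the other gives
\[
\Phi(c)w\le w_0\le\Phi(c)w+4(1-\Phi(c)).
\]

Let $\varsigma$ be the exit time of Brownian motion from $[-1,1]$. Then $\mathrm{sech}\,x=\mE e^{-x^2\varsigma/2}$ and $\mE\varsigma=1$. Integrating the first identity over $x$ gives $\mE\varsigma^{-1/2}=\sqrt{\pi/2}$. Also $\mE\,\mathrm{sech}(\sqrt rZ)=\mE(1+r\varsigma)^{-1/2}$. The last integrand is convex in $\varsigma$ and concave in $\varsigma^{-1/2}$. Jensen's inequality therefore gives $w_-\le w\le w_+$, where
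\begin{equation}
w_-=\frac{e^{-r/2}(1+r)^{-1/2}-4(1-\Phi(c))}{\Phi(c)},\qquad
w_+=\frac{e^{-r/2}(1+2r/\pi)^{-1/2}}{\Phi(c)} .
\end{equation}

Near $\tau=1$ we use the estimator $\mathrm{sign}(X_\tau)$ instead. Bounding $\phi_\tau$ by $\phi_\tau(0)$ gives
\begin{equation}\label{eq:end}
w\le4\mP(X_\tau X_1<0)\le\frac{4\rho}{\sqrt\tau}\,\mE\int_0^{\sqrt sZ_+}e^{c(\sqrt sZ-x)}dx=\frac{4\rho}{c\sqrt\tau}\,g(c\sqrt s),
\end{equation}
where $g(t)=\mE(e^{tZ}-1)_+=e^{t^2/2}\Phi(t)-\frac12$.

\subsubsection{Numerical evaluations}

We split $[0,T]$ into four intervals. On the first two we use $\Delta(\tau)=\int_0^\tau(w-\bar w)$, and on the last two the definition of $\Delta$. Every number below is a value of an elementary function or of $\Phi$. Put $b_0=T/(J-1)\in(0.1248,0.1249)$. An antiderivative of $\bar w$ is $c^{-2}\log(\tau+b_0)-\tau/(J-1)$.

\step{1}{$0\le\tau\le0.03$} By (\ref{eq:CH}), $\Psi''\le c+\rho(c\sqrt s)/\sqrt s\le2.683$. Hence $w\ge1-7.2\tau$. On the other hand, $\bar w=1-J\tau/(T+(J-1)\tau)\le1-7.25\tau$. So $w\ge\bar w$ on this interval.

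\step{2}{$0.03\le\tau\le0.3$} The sign of $w_--\bar w$ is that of
\[
\omega(\tau)=-\frac r2-\frac12\log(1+r)-\log\big(\Phi(c)\bar w+4(1-\Phi(c))\big).
\]
The argument of the last logarithm is a positive multiple of $(b_1-\tau)/(\tau+b_0)$, with $b_1>1.17$. Since $c^{-2}>b_0$, we have $\omega''\le(b_1-\tau)^{-2}-\frac12(\tau+b_0)^{-2}<0$. Moreover, $w_-(0.03)>0.80>\bar w(0.03)$. So $w_--\bar w$ changes sign at most once, from positive to negative.

An antiderivative of $e^{-r/2}(1+r)^{-1/2}$ in $\tau$ is $2\sqrt{2\pi e}\,c^{-2}\Phi(\sqrt{1+r})$. It gives
\[
\int_{0.03}^{0.3}w_->0.1088,\qquad\mbox{while}\qquad\int_{0.03}^{0.3}\bar w<0.1083 .
\]
Together with the first interval, this proves $\Delta\ge0$ on $[0,0.3]$.

\step{3}{$0.8\le\tau\le T$} Only $\tau\le1$ needs attention, and there $t=c\sqrt s\le1.2$. The function $g(t)/t$ is convex, because its power series has nonnegative coefficients. Its values at $0$, $0.5$ and $1.2$ are below $0.4$, $0.57$ and $1.116$. Hence
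\[
g(t)\le\max\{0.4t+0.34t^2,\ 0.18t+0.78t^2\}\le0.9t^2+0.072,
\]
where the last inequality follows by checking two discriminants. By (\ref{eq:end}),
\[
w\le\frac{0.109(s+0.0113)}{\sqrt\tau}\le\frac{s+0.0113}{1.0114+8.1\tau}\le\bar w .
\]
The middle inequality uses $1.0114+8.1\tau\le9.17\sqrt\tau$ on $[0.8,1]$. Thus $\Delta\ge0$ on $[0.8,T]$.

\step{4}{$0.3\le\tau\le0.8$} Now let $\omega=\log(\bar w/w_+)$. Then
\[
\omega'=\frac{c^2}2+\frac1{2\tau+\pi/c^2}-\Big(\frac1{T-\tau}+\frac1{\tau+b_0}\Big).
\]
On $[0.3,0.45]$ this exceeds $3.56+0.74-3.77>0$. On $[0.45,0.8]$ it is decreasing, because $T-\tau<\tau+b_0$. So $\omega$ is unimodal. Since $\bar w(0.8)>0.028>w_+(0.8)$, the difference $\bar w-w_+$ changes sign at most once, from negative to positive.

The function $w_+$ is convex, and its values at $0.3,0.4,\dots,0.8$ are at most
\[
0.2243,\quad0.1438,\quad0.0935,\quad0.0613,\quad0.0406,\quad0.0270 .
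\]
The trapezoidal rule therefore gives $\int_{0.3}^{0.8}w_+<0.0465$, while $\int_{0.3}^{0.8}\bar w>0.0473$. Hence $\Delta\ge\Delta(0.8)\ge0$ on this interval.

\medskip
We can now state the result for the square case.

\begin{theorem}\label{thm:square}
For an $n\times n$ matrix $G$ with independent standard normal entries,
\[
0.32016\le\lim_{n\to\infty}\frac{\mE\min_{\x\in\cX}\|G\x\|_2}{\sqrt n}\le0.32023 .
\]
\end{theorem}
\begin{proof}
The four intervals establish (\ref{eq:major}), so Theorem \ref{thm:cert} and (\ref{eq:value}) give the upper bound. The lower bound follows from $F(2.69)=0.320163\ldots$ and either \cite{St13b} or Corollary \ref{cor:lower}.
\end{proof}

Table \ref{tab:square} places the theorem among the earlier values. The third and fourth level parameters in \cite[Table 2]{St23} have ${\bf c}_2<{\bf c}_3$. They correspond to a decreasing $\gamma$, to which Corollary \ref{cor:lower} does not apply. Theorem \ref{thm:square} shows that the resulting values are not lower bounds on $\xi(1)$.

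\begin{table}[h]
\caption{Negative Hopfield model; $\alpha=1$}\vspace{.1in}
\centering
\def\arraystretch{1.2}
\begin{tabular}{||l||c||l||}\hline\hline
Method & Value & Relation to $\xi(1)$\\ \hline\hline
Level 1 \cite{St13a} & $0.2021$ & lower bound\\ \hline
Level 2 \cite{St13b,St23} & $0.32016$ & lower bound\\ \hline
Theorem \ref{thm:square} & $\mathbf{0.32023}$ & upper bound\\ \hline\hline
Levels 3 and 4 \cite{St23} & $0.3272$, $0.3279$ & too large by more than $2\%$\\ \hline
Level 6 \cite{St25} & $0.32807$ & too large by more than $2\%$\\ \hline\hline
\end{tabular}
\label{tab:square}
\end{table}

\section{Conclusion}
\label{sec:conc}

Starting from the formula of \cite{OAI}, we determined how far the second level bound for the Gaussian negative Hopfield model can be improved in two regimes. As $\alpha\to0$, the possible improvement is $(\kappa+o(1))\alpha^{-2}c^4\phi(c)^3$, and ordered lifting attains it to leading order. In the square case it is at most $7\cdot10^{-5}$. The suggestion in \cite{St26} that the second level gives the ground state energy is thus correct to four decimals at $\alpha=1$. As an exact identity, it fails at all sufficiently small loads.

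We have not computed $\kappa$ beyond the bounds $0<\kappa\le4/\pi$. Theorem \ref{thm:cert} holds for every $\alpha\le1$, but we checked its hypothesis only for small $\alpha$ and for $\alpha=1$. Our results leave open whether the values obtained from unordered lifting parameters have the algorithmic meaning proposed in \cite{St26}.

\begin{thebibliography}{99}
\bibitem{ABC26} A.~Ali, J.~Boursier, H.-B.~Chen, F.-H.~Ho, V.~Issa, and J.-C.~Mourrat. Free energy of the Hopfield model. arXiv:2611.03306, 2026.
\bibitem{AC17} A.~Auffinger and W.-K.~Chen. Parisi formula for the ground state energy in the mixed $p$-spin model. \emph{Ann. Probab.}, 45, 2017.
\bibitem{ACZ20} A.~Auffinger, W.-K.~Chen, and Q.~Zeng. The SK model is infinite step replica symmetry breaking at zero temperature. \emph{Comm. Pure Appl. Math.}, 73, 2020.
\bibitem{CIM26} H.-B.~Chen, V.~Issa, and J.-C.~Mourrat. Free energy of non-convex multi-species spin glasses with centered Ising spins. arXiv:2606.16636, 2026.
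\bibitem{CHL18} W.-K.~Chen, M.~Handschy, and G.~Lerman. On the energy landscape of the mixed even $p$-spin model. \emph{Probab. Theory Related Fields}, 171, 2018.
\bibitem{AMS21} A.~El~Alaoui, A.~Montanari, and M.~Sellke. Optimization of mean-field spin glasses. \emph{Ann. Probab.}, 49, 2021.
\bibitem{Gar85} E.~Gardner. Spin glasses with $p$-spin interactions. \emph{Nuclear Phys. B}, 257, 1985.
\bibitem{Hop82} J.~J.~Hopfield. Neural networks and physical systems with emergent collective computational abilities. \emph{Proc. Natl. Acad. Sci. USA}, 79, 1982.
\bibitem{Mou23} J.-C.~Mourrat. Un-inverting the Parisi formula. arXiv preprint, 2023.
\bibitem{Nok98} K.~Nokura. Spin glass states of the anti-Hopfield model. \emph{J. Phys. A}, 31, 1998.
\bibitem{OAI} OpenAI. All-temperature pressure for orthogonally invariant Ising spin glasses. Preprint, September 25, 2026. Available at github.com/openai/math.
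\bibitem{St13a} M.~Stojnic. Bounding ground state energy of Hopfield models. arXiv preprint, 2013.
\bibitem{St13b} M.~Stojnic. Lifting/lowering Hopfield models ground state energies. arXiv preprint, 2013.
\bibitem{St23} M.~Stojnic. Studying Hopfield models via fully lifted random duality theory. arXiv preprint, 2023.
\bibitem{St25} M.~Stojnic. CLuP practically achieves $\sim1.77$ positive and $\sim0.33$ negative Hopfield model ground state free energy. arXiv:2507.22396, 2025.
\bibitem{St26} M.~Stojnic. Parametric RDT approach to computational gap of symmetric binary perceptron. arXiv:2601.10628, 2026.
\end{thebibliography}

\end{document}
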